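\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\catld}[1]{\langle\!\langle #1\rangle\!\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Counting Votes in Concurrent Game Structures of Small Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Roles make models of the strategic logic \acro{atl} small by replacing
  the joint action of a coalition with a few vote totals. We prove a
  converse. Suppose that at a state of a finite concurrent game structure
  every coalition has at most $w\ge 2$ inequivalent joint actions. Then
  the joint action of any coalition is determined, up to equivalence, by
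  $O(\log^8 w)$ adaptively chosen vote counts among its members. No
  symmetry is assumed, and the bound does not depend on the number of
  agents or actions. Hence, with $n$ agents, coalitions have
  quasi-polynomially many inequivalent joint actions exactly when
  polylogarithmically many adaptive counts describe them. Adaptivity is
  needed: there are structures with $w=O(n)$ in which any one-shot tally,
  even in an arbitrary commutative monoid, needs $2^{\sqrt n/2}$ values.
\end{abstract}

\section{Introduction}

Model checking \acro{atl} takes time polynomial in the size of an explicit
transition table \cite{AHK}, but that table grows exponentially with the
number of agents. When transitions are given by Boolean formulas instead,
the problem is $\Delta^{\mathsf P}_3$-complete \cite{LMO}. Pedersen,
Dyrkolbotn, Ka\'zmierczak and Parmann \cite{PDKP} avoid both costs by
dividing the agents into \emph{roles} and recording only how many agents
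of each role vote for each action. With a fixed number of roles and
actions, a coalition then has only polynomially many joint actions worth
distinguishing.

This leaves the question of how general the method is. Suppose that every
coalition has few joint actions worth distinguishing, for whatever reason.
Must it be possible to describe them by counting votes?

We show that it is, provided that the choice of votes to count may depend
on the totals already obtained. Call two joint actions of a coalition
equivalent if they lead to the same state against each response of the
other agents. If every coalition has at most $w\ge2$ equivalence classes,
then $O(\log^8 w)$ counts among the members of a coalition determine the
class of its joint action (Theorem~\ref{thm:main}). This holds for any
number of agents, even if no two of them are interchangeable. At least
$\log w$ counts can be necessary, so the bound is optimal up to the
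exponent.

The closest earlier result is due to Szegedy \cite{Sze}. It says that when
$w$ is bounded by a constant, the outcome is a function of one sum in a
fixed finite commutative monoid. Roles already give values of $w$ that are
polynomial in the number of agents, and we show that in this range the
monoid may have to be exponentially large (Theorem~\ref{thm:oneshot}).

Section~\ref{sec:sem} sets up a semantics for \acro{atl} based on
successive counts, and Section~\ref{sec:length} bounds their number.
Section~\ref{sec:size} treats one-shot tallies and model checking, and
Section~\ref{sec:concl} discusses related work.

\section{Poll-based semantics for ATL}
\label{sec:sem}

This section introduces the two quantities that we compare, \emph{width}
and \emph{poll length}, and shows that \acro{atl} can be interpreted over
the results of polls. We write $[n]=\{1,\dots,n\}$, and logarithms are to
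base~$2$.

A concurrent game structure (\acro{cgs}) has a set $N=[n]$ of agents, a
finite set $Q$ of states labelled with propositions, and at each state a
transition function of the form
\[
  f:\prod_{i\in N}\Sigma_i\to Q,
\]
where $\Sigma_i$ is the finite non-empty set of actions of agent $i$. We
call any such function a \emph{game form}. For a coalition $A\subseteq N$,
an \emph{$A$-move} is an element of $\prod_{i\in A}\Sigma_i$. Moves $u,z$
of disjoint coalitions combine into a move $(u,z)$.

\begin{definition}
  Two $A$-moves are \emph{equivalent}, written $u\equiv v$, if
  $f(u,z)=f(v,z)$ for every $(N\setminus A)$-move $z$. The \emph{width} of
  $f$ is the maximum, over all $A\subseteq N$, of the number of classes of
  $A$-moves.
\end{definition}

We use the following substitution rule throughout, usually without
comment: if $u\equiv v$ and $z$ is a move of a disjoint coalition, then
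$(u,z)\equiv(v,z)$.

Two agents are \emph{twins} if they have the same action set and
exchanging their actions never changes the value of $f$. This is an
equivalence relation. We say that $f$ has \emph{$\rho$ roles} if $N$ is
partitioned into $\rho$ sets of mutual twins. These are the game forms
found at the states of a concurrent game structure with roles
(\acro{rcgs}) \cite{PDKP}. Every game form has $n$ roles, namely the
singletons. A permutation of the agents that preserves roles sends
equivalent moves to equivalent moves.

\begin{definition}
  Let $A$ be a coalition.
  \begin{itemize}
  \item A \emph{count} among $A$ is a family of sets
    $S_i\subseteq\Sigma_i$, $i\in A$. Its answer on an $A$-move $u$ is
    $|\{i\in A: u_i\in S_i\}|$.
  \item A \emph{poll} among $A$ is a finite decision tree whose queries
    are counts among $A$. Its \emph{length} is its depth. The
    \emph{record} of $u$ is the sequence of answers obtained on $u$.
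  \item A poll is \emph{faithful} if any two $A$-moves with the same
    record are equivalent.
  \end{itemize}
  The \emph{poll length} $t(f)$ is the least $t$ such that every coalition
  has a faithful poll of length at most $t$.
\end{definition}

A poll among $N$ is faithful precisely when its record determines the
value of $f$. In an \acro{rcgs}, one count for each role and action gives
a faithful poll among $A$, and its records are the $A$-profiles of
\cite{PDKP}. A general poll may regroup the agents after each answer. It
describes one move that has already been chosen: agents do not change
their actions between counts.

\begin{example}[Sensor grids]
  \label{ex:grid}
  Arrange $n=m^2$ sensors in $m\ge2$ rows of length $m$. Each sensor
  signals (action $1$) or is silent (action $0$). If exactly one row
  contains a signal, the network reports the position of the first silent
  sensor in that row, or $m+1$ if there is none. Otherwise it reports $0$.
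  Call this game form $G_m$.

  No two sensors are twins, so an \acro{rcgs} with this transition
  function has $n$ roles and $2^n$ profiles. The width, however, is at
  most $m(m+1)+2$. Indeed, a coalition has one move without signals, and
  its moves with signals in two or more rows are all equivalent. The class
  of any other move is determined by the row of its signals and the first
  silent member of the coalition in that row, if any.

  The poll length is $O(\log n)$. A binary search finds the first member
  that signals, one count looks for signals outside its row, and another
  binary search finds the first silent member in its row.
\end{example}

Fix a faithful poll for each state and coalition of a \acro{cgs}. A
\emph{record strategy} for $A$ assigns to each state the record of some
$A$-move. Its outcomes are the computations in which, at every step, $A$
plays any move with the prescribed record and the other agents play
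arbitrarily.

\begin{proposition}
  \label{prop:sem}
  Letting $\catld{A}$ range over record strategies does not change the
  truth value of any \acro{atl} formula at any state.
\end{proposition}

\begin{proof}
  Memoryless strategies suffice for \acro{atl} \cite{AHK}. Taking records
  maps the memoryless strategies of $A$ onto its record strategies. Moves
  with the same record allow the same successor states, so this map
  preserves the set of outcomes. The claim follows by induction on the
  formula.
\end{proof}

A strategy therefore needs to specify only $t(f)$ vote totals at a state
with game form $f$. It remains to find out how large $t(f)$ can be.

\section{The length of polls}
\label{sec:length}

In this section $f$ has width at most $w$, where $w\ge2$ is an integer,
and $k=\lceil\log w\rceil$. We first obtain a bound that also depends on
the number of roles, and then remove that dependence.

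Two simplifications are available. First, we may keep just one action from
each class of actions of an agent, choosing the same representatives
throughout a role. A poll for the reduced game form gives one for $f$ by
taking preimages of the sets $S_i$. So we assume $|\Sigma_i|\le w$.

Second, for a coalition $A$ let $f_A$ be the game form on $A$ that maps a
move to its class. By substitution, moves that are equivalent for $f$ are
equivalent for $f_A$. Thus $f_A$ has width at most $w$, and a poll that
determines $f_A$ is a faithful poll among $A$. So it suffices to construct
polls that determine the value of a game form.

\subsection{Game forms with few roles}

Suppose that $f$ has $\rho$ roles. The plan is to learn the actions of a
small group of agents that can compensate for changes made by the others.
The compensations will be integer vectors, and the outcome will depend on
the other agents only through the sum of their vectors.

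An agent of role $r$ playing $a$ casts the \emph{ballot} $(r,a)$. A count
is \emph{symmetric} if it asks how many agents cast a ballot from a given
set. A \emph{switch} $e$ consists of a role $r$ and a two-element set
$\{e_0,e_1\}$ of its actions, numbered once and for all. Its \emph{ends}
are the ballots $(r,e_0)$ and $(r,e_1)$. We put
\[
  L=\lceil\log(\rho w^2)\rceil,\qquad \mu=6k,\qquad
  R=2\mu L+1,\qquad d=8kR+1 .
\]
There are fewer than $2^L$ ballots and fewer than $2^L$ switches. Also
$k\le L$ and $d=O(k^2L)$.

A \emph{panel} is a set $P$ of agents, each labelled with a switch of its
role. For $\varepsilon\in\{0,1\}^P$, let $P[\varepsilon]$ be the move in
which each member $j$, with label $e$, plays $e_{\varepsilon_j}$. The
panel $P$ \emph{covers} a switch $e$ if there are an agent $i\notin P$ of
the role of $e$ and $\varepsilon,\varepsilon'\in\{0,1\}^P$ such that
\[
  (P[\varepsilon],e_1)\equiv(P[\varepsilon'],e_0),
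\]
where the last action is that of $i$. By symmetry within roles, it does
not matter which such $i$ is used, or which agents carry the labels of
$P$. Covering is preserved when $P$ is enlarged, as long as an agent of
the role of $e$ remains outside it.

\begin{lemma}
  \label{lem:cover}
  In any panel $T$, at most $k$ members have a label that is not covered
  by the rest of $T$.
\end{lemma}

\begin{proof}
  If $j$ is such a member, then $T[\varepsilon]\equiv T[\varepsilon']$
  implies $\varepsilon_j=\varepsilon'_j$. With $s$ such members there are
  therefore at least $2^s$ classes of $T$-moves, so $2^s\le w$.
\end{proof}

A single covering panel can compensate for one change. To compensate for
many, in both directions, we use several.

\begin{definition}
  A \emph{buffer} for a switch $e$ consists of an agent of the role of
  $e$, called the \emph{port}, pairwise disjoint coalitions
  $P_1,\dots,P_{2R}$ not containing the port, and $P_s$-moves
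  $u_s^0,u_s^1$ such that
  \[
    (u_s^0,e_1)\equiv(u_s^1,e_0)\qquad(1\le s\le 2R),
  \]
  where the last action is that of the port. For $\varepsilon\in\{0,1\}$
  and $0\le c\le2R$, let $B(\varepsilon,c)$ be the move in which the port
  plays $e_\varepsilon$, and $P_s$ plays $u_s^1$ for $s\le c$ and $u_s^0$
  for $s>c$. Its \emph{charge} is $\varepsilon+c$. A move \emph{contains}
  the buffer if it extends $B(0,R)$ or $B(1,R)$.
\end{definition}

Since $B(1,c)\equiv B(0,c+1)$ for $c<2R$, the class of $B(\varepsilon,c)$
depends only on its charge. Every charge from $1$ to $2R$ is attained with
either action at the port.

\begin{lemma}
  \label{lem:buffer}
  If a panel $T$ has at least $d$ members, then some move $T[\varepsilon]$
  contains a buffer for one of the labels of $T$.
\end{lemma}

\begin{proof}
  We may assume $|T|=d$. Order $T$ uniformly at random, let $i$ be the
  first member, and cut the others into $4R$ consecutive groups of size
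  $2k$. For any one group $P$, conditionally on the set $P\cup\{i\}$, the
  agent $i$ is uniform in that set. By Lemma~\ref{lem:cover}, $P$ covers
  the label of $i$ with probability at least $(k+1)/(2k+1)>1/2$. Hence for
  some order at least $2R$ groups cover it. The witnessing moves of $2R$
  such groups form a buffer with port $i$, and $B(0,R)$ extends to a move
  $T[\varepsilon]$.
\end{proof}

We now describe a poll that uses only symmetric counts. Let $x$ be the
$N$-move being polled. Permuting $x$ within roles changes neither the
answers nor $f(x)$, which allows the following convention. Initially all
agents are \emph{unread}. When the poll has learnt that some unread agent
casts the ballot $(r,a)$, it may \emph{read} that ballot. We then permute
$x$ among the unread agents of role $r$ so that the first of them plays
$a$, and declare that agent read.

The record thus determines the read agents and their actions. A symmetric
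count can be restricted to the unread agents by subtracting the known
contribution of the read ones.

\begin{lemma}
  \label{lem:search}
  At any stage and for any set $U$ of switches, $O(k^2L^3)$ further
  symmetric counts suffice to read some more agents and obtain one of the
  following:
  \begin{enumerate}
  \item[(a)] a buffer for a switch in $U$, contained in the move of the
    newly read agents;
  \item[(b)] a set $F$ of ballots that includes an end of every switch in
    $U$, such that no agent that remains unread casts a ballot in $F$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We adapt the potential used for partial concept classes in \cite{AHHM}.
  As $\log d=O(L)$, there is an integer $H=O(dL)$ with $(H2^L)^d<2^H$. Let
  $V$ consist of the first $H$ unread agents of each role, or all of them
  if there are fewer.

  Call a move \emph{free} if it contains no buffer for a switch in $U$.
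  Restrictions of free moves are free. For a move $\sigma$ of a subset of
  $V$, let $\mathcal F(\sigma)$ be the set of panels $T$ on the other
  agents of $V$, with labels in $U$, such that $(\sigma,T[\varepsilon])$
  is free for every $\varepsilon$. Put
  $\Phi(\sigma)=|\mathcal F(\sigma)|$. The empty panel shows that
  $\Phi(\sigma)\ge1$ whenever $\sigma$ is free. By Lemma~\ref{lem:buffer},
  all these panels have fewer than $d$ members. There are at most $H|U|$
  labelled agents to choose from, so for the empty move
  \[
    \Phi(\emptyset)\le(H|U|+1)^{d}\le(H2^L)^d<2^H .
  \]

  Let $i\in V$ be outside the domain of $\sigma$, and let $e\in U$ be a
  switch of its role. Write $\sigma_0,\sigma_1$ for the extensions of
  $\sigma$ in which $i$ plays $e_0,e_1$ respectively. We claim that
  \begin{equation}
    \label{eq:halve}
    \Phi(\sigma_0)+\Phi(\sigma_1)\le\Phi(\sigma).
  \end{equation}
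  Every panel in $\mathcal F(\sigma_0)\cup\mathcal F(\sigma_1)$ belongs to
  $\mathcal F(\sigma)$ and omits $i$. Every panel in
  $\mathcal F(\sigma_0)\cap\mathcal F(\sigma_1)$ gives a further member of
  $\mathcal F(\sigma)$ when $i$ is added with label $e$. Adding the sizes
  of the union and the intersection proves \eqref{eq:halve}.

  Now let $\sigma$ be the move of the newly read agents, initially empty.
  While $\sigma$ is free, do the following. For each $e\in U$ whose role
  has an unread agent, apply \eqref{eq:halve} to the first such agent and
  select the end of $e$ with the smaller potential, breaking ties
  arbitrarily. For the other $e\in U$ select either end. Let $F$ be the
  set of selected ballots, and count the unread agents that cast a ballot
  in $F$. If there are none, stop with (b). Otherwise find one such ballot
  by binary search in $F$, using at most $L$ counts, and read it.

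  By \eqref{eq:halve}, each reading at least halves $\Phi(\sigma)$. So
  while $\sigma$ is free it involves fewer than $H$ agents, and in
  particular the first unread agent of each role does lie in $V$. After at
  most $H$ readings we have stopped with (b), or $\sigma$ is not free and
  we have (a). The number of counts is at most $H(L+1)=O(k^2L^3)$.
\end{proof}

The poll maintains a set of \emph{excluded} ballots, which no unread agent
casts. It also \emph{keeps} some buffers, on pairwise disjoint sets of
agents, that are contained in the move of the read agents. Both
collections are initially empty. The ports of the kept buffers, labelled
with their switches, form a panel $D$.

A switch is \emph{open} if its role has an unread agent, neither of its
ends is excluded, and $D$ does not cover it. Otherwise it is
\emph{closed}. A closed switch stays closed when agents are read, ballots
are excluded or buffers are added.

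\begin{lemma}
  \label{lem:phase}
  Let $W\neq\emptyset$ be the set of open switches. With at most $\mu$
  applications of Lemma~\ref{lem:search}, the poll can either close at
  least $|W|/2$ of them and keep $\mu$ new buffers, or close at least
  $|W|/(\mu+1)$ of them and keep no new buffer.
\end{lemma}

\begin{proof}
  Let $n_r$ be the number of unread agents of role $r$ at the start. Say
  that a list of switches \emph{settles} a switch $e$ of role $r$ if at
  least $n_r$ of its entries have role $r$, or if some panel whose labels
  form a sublist covers $e$.

  In any list of $\mu+1$ switches from $W$, at most $k$ entries are not
  settled by the other $\mu$. To see this, note that if an unsettled entry
  has role $r$, then at most $n_r$ entries of the whole list have role
  $r$. The unsettled entries can therefore be placed on distinct agents to
  form a panel. None of them is covered by the rest of this panel, so
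  Lemma~\ref{lem:cover} applies.

  Draw $e^1,\dots,e^\mu,e$ independently and uniformly from $W$. Let
  $p(e^1,\dots,e^j)$ be the probability that $e^1,\dots,e^\mu$ does not
  settle $e$, conditional on the first $j$ entries. By the preceding
  paragraph and exchangeability, the unconditional probability is at most
  $k/(\mu+1)$.

  The poll now chooses the entries one at a time. Having chosen
  $e^1,\dots,e^j$ with $j<\mu$, it applies Lemma~\ref{lem:search} to
  \[
    U=\{e'\in W:\ p(e^1,\dots,e^j,e')\le(1+1/\mu)\,p(e^1,\dots,e^j)\}.
  \]
  The average of $p(e^1,\dots,e^j,e')$ over $e'\in W$ is
  $p(e^1,\dots,e^j)$, so Markov's inequality gives $|U|\ge|W|/(\mu+1)$. In
  case (b) the poll excludes the ballots in $F$, which closes all of $U$,
  and stops without keeping any new buffer. In case (a) it lets $e^{j+1}$
  be the switch of the buffer found.

  If case (a) occurs $\mu$ times, the poll keeps the $\mu$ buffers. They
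  lie on newly read agents, so they are disjoint from each other and from
  the earlier ones. We have
  \[
    p(e^1,\dots,e^\mu)\le(1+1/\mu)^\mu\,\frac{k}{\mu+1}<\frac12 ,
  \]
  so the list settles more than half of $W$. The new ports are distinct
  agents that were unread at the start, and they carry the labels
  $e^1,\dots,e^\mu$. Hence a settled switch either has no unread agent
  left in its role or is covered by $D$. In both cases it is closed.
\end{proof}

The last ingredient is the Steinitz lemma, in the form proved by Grinberg
and Sevast'yanov \cite{GS}: for any norm on $\mathbb R^s$, a finite family
of vectors of norm at most $b$ with sum zero can be ordered so that every
partial sum has norm at most $sb$.

\begin{proposition}
  \label{prop:roles}
  The value of a game form with $\rho$ roles and width at most $w$, where
  $w\ge2$, is determined by a poll of $O(\log^4w\cdot\log^4(\rho w))$
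  symmetric counts.
\end{proposition}

\begin{proof}
  Apply Lemma~\ref{lem:phase} until no switch is open. There are fewer
  than $2^L$ switches, so the first alternative occurs at most $L$ times
  and the second at most $(\mu+1)L$ times. This takes $O(k^2L)$
  applications of Lemma~\ref{lem:search}, hence $O(k^4L^4)$ counts. At the
  end $|D|\le\mu L$.

  For each role $r$ with an unread agent, choose an action $h_r$ such that
  $(r,h_r)$ is not excluded. If $(r,a)$ is another ballot that is not
  excluded, then the switch $\{a,h_r\}$ is closed, so $D$ covers it.
  Choose $\varepsilon,\varepsilon'$ with
  $(D[\varepsilon],a)\equiv(D[\varepsilon'],h_r)$ and put
  \[
    \lambda(r,a)=\varepsilon'-\varepsilon\in\{-1,0,1\}^D,
    \qquad\lambda(r,h_r)=0 .
  \]
  The poll ends by finding the sum of $\lambda$ over the ballots of the
  unread agents. This takes two symmetric counts for each coordinate.

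  We show that the record determines $f$. For $c\in\{0,\dots,2R+1\}^D$,
  let $B(c)$ be a move of the agents in the kept buffers that gives the
  buffers the charges $c$. Its class depends only on $c$. If $c\in[2R]^D$,
  we can choose $B(c)$ so that the ports play any prescribed
  $D[\varepsilon]$. Replacing $D[\varepsilon]$ by $D[\varepsilon']$ adds
  $\varepsilon'-\varepsilon$ to the charges. So for any unread agent of
  role $r$ and any ballot $(r,a)$ that is not excluded,
  \[
    (B(c),a)\equiv(B(c+\lambda(r,a)),h_r)\qquad(c\in[2R]^D).
  \]
  Using this for two such ballots $(r,a)$ and $(r,b)$ gives
  \begin{equation}
    \label{eq:trade}
    (B(c),a)\equiv(B(c'),b)\quad\text{whenever }c,c'\in[2R]^D
    \text{ and }c'-c=\lambda(r,a)-\lambda(r,b).
  \end{equation}

  Let $x$ and $y$ have the same record, and permute each according to our
  convention. They agree on the read agents, and give the buffers the same
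  charges $c^0\in\{R,R+1\}^D$. For an unread agent $i$ of role $r$ put
  $v_i=\lambda(r,x_i)-\lambda(r,y_i)$. These vectors sum to zero and have
  maximum norm at most $2$. By the Steinitz lemma, the unread agents can
  be ordered so that all partial sums have maximum norm at most
  $2|D|\le R-1$. Adding any partial sum to $c^0$ then gives a point of
  $[2R]^D$.

  Go through the unread agents in this order, using \eqref{eq:trade} to
  replace $x_i$ by $y_i$ while adding $v_i$ to the charges. No step
  changes the value of $f$, and at the end the charges are $c^0$ again.
  Hence $f(x)=f(y)$.
\end{proof}

\subsection{Arbitrary game forms}

With singleton roles, Proposition~\ref{prop:roles} already gives polls of
length polylogarithmic in $nw$. To remove $n$, we show that once the
actions of $w^{O(1)}$ suitable agents are fixed, the others act through a
sum in a small commutative monoid. We name the actions so that
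$\Sigma_i=[\,|\Sigma_i|\,]$.

Let $J$ be a coalition and $i\notin J$. Below, $u,u',u'',u_a$ are
$J$-moves and $a,b,h$ are actions of $i$.
\begin{itemize}
\item $J$ \emph{merges} $i$ if for all $u,a,b$ there are $h,u',u''$ with
  $(u,a)\equiv(u',h)$ and $(u,b)\equiv(u'',h)$.
\item $J$ \emph{absorbs} $i$ if for every $u$ there is an $h$ such that
  for every $a$ there is a $u_a$ with $(u,a)\equiv(u_a,h)$. We call $h$ a
  \emph{default} of $i$ at $u$.
\end{itemize}
Both properties pass to supersets of $J$ that omit $i$. A \emph{core} of a
coalition $C$ is a set $K\subseteq C$ divided into $w^2$ disjoint,
possibly empty \emph{blocks}, each of which absorbs every agent in
$C\setminus K$.

\begin{lemma}
  \label{lem:logcore}
  Every non-empty coalition $C$ has a core of size at most
  $w^5\log(2|C|)$.
\end{lemma}

\begin{proof}
  We first show that in any coalition $T$, at most $\binom w2$ agents are
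  not merged by the rest of $T$. Let $i$ be such an agent, as witnessed by
  $u,a,b$, and let $X,X'$ be the classes of the $T$-moves $(u,a),(u,b)$.
  Every member of $X$ differs at $i$ from every member of $X'$. No other
  agent has this property, since $(u,a)$ and $(u,b)$ differ only at $i$.
  So $X\ne X'$, and the pair $\{X,X'\}$ determines $i$.

  Suppose $|C|>w^2$. Choose a uniform subset $J\subseteq C$ of size $w^2$
  and a uniform $i\in C\setminus J$. Conditioning on $J\cup\{i\}$ shows
  that $J$ fails to merge $i$ with probability at most
  $\binom w2/(w^2+1)<1/2$. So some $J$ merges more than half of
  $C\setminus J$. Repeat this on the agents that are neither chosen nor
  merged, and when at most $w^2$ remain, choose them all. The chosen
  agents number at most $w^2\log(2|C|)$ and together merge every other
  agent of $C$.

  Apply this construction $w^3$ times, each time to the agents of $C$ not
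  chosen so far. We obtain $w^3$ disjoint sets, each of which merges every
  agent of $C$ outside their union $K$. Group them into $w^2$ blocks of
  $w$ sets each.

  It remains to check that a block $J_1\cup\dots\cup J_w$ absorbs each
  $i\in C\setminus K$. Fix a move $u$ of the block. We claim that for
  $0\le j\le w$ there is a set $Y_j$ of at most $\max(1,w-j)$ actions such
  that every $(u,a)$ is equivalent to some $(u',h)$ with $h\in Y_j$ and
  with $u'$ equal to $u$ outside $J_1\cup\dots\cup J_j$. Take
  $Y_0=\Sigma_i$. If $|Y_j|=1$, take $Y_{j+1}=Y_j$. Otherwise $J_{j+1}$,
  which still plays its part of $u$, lets us replace two actions of $Y_j$
  by a single action. The one element of $Y_w$ is a default at $u$.
\end{proof}

\begin{lemma}
  \label{lem:core}
  The coalition $N$ has a core of size $O(w^{10})$.
\end{lemma}

\begin{proof}
  We begin by bounding the number $\rho$ of twin classes. Let $C$ contain
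  one agent from each, and take a core $K$ of $C$ from
  Lemma~\ref{lem:logcore}. Give each $i\in C\setminus K$ a
  \emph{signature}. It lists $|\Sigma_i|$ and, for each block and each
  class of moves $u$ of that block, a default at $u$ together with the
  classes of corresponding moves $u_a$. There are at most
  $w\cdot(w^{w+1})^{w^3}=2^{O(w^5)}$ signatures.

  Agents $i,j$ with the same signature are twins. Indeed, given any
  $K$-move, two of the $w^2$ blocks play moves $u,v$ for which the
  signature lists the same default $h$. Writing the actions of $i$ and $j$
  last, in this order, we have for all $a,b$
  \[
    (u,v,a,b)\equiv(u_a,v,h,b)\equiv(u_a,v_b,h,h)
    \equiv(u_a,v,b,h)\equiv(u,v,b,a).
  \]
  It follows that $\rho\le w^5\log(2\rho)+2^{O(w^5)}$, and so
  $\log\rho=O(w^5)$.

  We can therefore choose an integer $\theta=O(w^{10})$ with
  $\theta>w^5\log(2\rho\theta)$. Let $C'$ contain $\theta$ agents from
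  each twin class, or the whole class if it is smaller. By
  Lemma~\ref{lem:logcore}, $C'$ has a core $K'$ with fewer than $\theta$
  agents. An agent outside $C'$ has a twin in $C'\setminus K'$, so by
  symmetry it too is absorbed by every block. Thus $K'$ is a core of $N$.
\end{proof}

\begin{lemma}
  \label{lem:monoid}
  Let $K$ be a core of $N$ and let $u^0$ be a $K$-move. There is a
  coalition $Z\subseteq N\setminus K$ of size at most $w^2+2w$ with the
  following property. For each $Z$-move $z$ there are a commutative monoid
  $(M,+)$ with $|M|\le w$ and maps $\varphi_i:\Sigma_i\to M$ and
  $g:M\to Q$ such that
  \[
    f(u^0,z,y)=g\Big(\sum_{i\notin K\cup Z}\varphi_i(y_i)\Big)
  \]
  for every move $y$ of the agents outside $K\cup Z$.
\end{lemma}

\begin{proof}
  There are $w^2$ blocks and at most $w$ actions. So each $i\notin K$ has
  an action $h_i$ that is a default at the part of $u^0$ in at least $w$
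  blocks. Write $h_Y=(h_i)_{i\in Y}$.

  Let $X_j$ be the set of classes of $K$-moves that have a member
  differing from $u^0$ in at most $j$ blocks. These sets increase with
  $j$, starting from a singleton, so $X_j=X_{j+1}$ for some $j\le w-1$.
  Put $X=X_j$. Given a class in $X$ and an agent $i\notin K$, take a
  member that differs from $u^0$ in at most $j$ blocks. One of the $w$
  blocks with default $h_i$ is still unchanged. Absorbing an action of $i$
  there yields a class in $X_{j+1}=X$. Hence, writing classes in place of
  their members, there are maps $\tau_{i,a}:X\to X$ with
  \begin{equation}
    \label{eq:tau}
    (u,a)\equiv(\tau_{i,a}u,\,h_i)
    \qquad(u\in X,\ i\notin K,\ a\in\Sigma_i).
  \end{equation}

  For $Y\subseteq N\setminus K$, define an equivalence relation on $X$ by
  letting $u\sim_Yv$ when $(u,h_Y)\equiv(v,h_Y)$. It becomes coarser as
  $Y$ grows. Starting from $Y=\emptyset$, add one or two agents to $Y$ as
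  long as this makes the relation strictly coarser. This happens at most
  $w-1$ times. We end with $|Y|\le2w$ and a relation ${\sim}={\sim_Y}$
  that equals $\sim_{Y\cup\{i,j\}}$ for all $i,j\notin K\cup Y$.

  Let $i\notin K\cup Y$. If $u\sim v$, then by \eqref{eq:tau}
  \[
    (\tau_{i,a}u,h_Y,h_i)\equiv(u,h_Y,a)\equiv(v,h_Y,a)
    \equiv(\tau_{i,a}v,h_Y,h_i),
  \]
  so $\tau_{i,a}u\sim\tau_{i,a}v$. Thus $\tau_{i,a}$ acts on
  $\bar X=X/{\sim}$. For distinct $i,j\notin K\cup Y$ we also have
  \[
    (\tau_{i,a}\tau_{j,b}u,h_i,h_j)\equiv(u,a,b)
    \equiv(\tau_{j,b}\tau_{i,a}u,h_i,h_j),
  \]
  so maps belonging to different agents commute on $\bar X$.

  Let $Y'$ be the set of agents $i\notin K\cup Y$ that have two maps
  $\alpha_i,\beta_i$ of their own which do not commute on $\bar X$. View
  the maps as real $|\bar X|\times|\bar X|$ matrices. Since $\beta_i$
  commutes with every $\alpha_j$ for $j\ne i$ but not with $\alpha_i$, the
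  matrices $\alpha_i$ are linearly independent. Hence $|Y'|\le w^2$. Put
  $Z=Y\cup Y'$.

  Given $z$, repeated use of \eqref{eq:tau} gives $u^1\in X$ with
  $(u^0,z)\equiv(u^1,h_Z)$. The maps of the agents outside $K\cup Z$
  generate a commutative monoid of maps of $\bar X$. Identify two of its
  elements if they agree at the $\sim$-class of $u^1$. By commutativity
  this is a congruence, and the quotient $M$ has at most $|\bar X|\le w$
  elements. Let $\varphi_i(a)$ be the image of $\tau_{i,a}$ in $M$. By
  \eqref{eq:tau},
  \[
    f(u^0,z,y)=f(\tau u^1,\,h_{N\setminus K}),
  \]
  where $\tau$ is a composition of the maps $\tau_{i,y_i}$. The right-hand
  side depends only on the $\sim$-class of $\tau u^1$, and therefore only
  on $\sum_i\varphi_i(y_i)$.
\end{proof}

The pieces now combine into the main result.

\begin{theorem}
  \label{thm:main}
  There is an absolute constant $C$ such that every game form $f$ with $n$
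  agents and width $w\ge2$ satisfies
  \[
    \frac{\log w}{\log(n+1)}\ \le\ t(f)\ \le\ C\log^8w .
  \]
\end{theorem}

\begin{proof}
  A poll of length $t$ has at most $(n+1)^t$ records, and a faithful poll
  has at least as many records as there are classes. This gives the first
  inequality.

  For the second, it suffices to determine the value of any game form $f$
  of width at most $w$, as explained at the start of the section. Let $K$
  be the core from Lemma~\ref{lem:core}. On an $N$-move $x$ the poll has
  three stages.
  \begin{enumerate}
  \item Apply Proposition~\ref{prop:roles} to $f_K$, with singleton roles.
    This finds the class of the move of $K$. Choose a representative
    $u^0$, and take $Z$ from Lemma~\ref{lem:monoid}.
  \item Apply Proposition~\ref{prop:roles} to $f_Z$ in the same way, and
    choose a representative $z$. Take $M$, $\varphi_i$ and $g$ from
    Lemma~\ref{lem:monoid}.
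  \item Consider the game form in which each agent outside $K\cup Z$ plays
    an element of $M$ and the outcome is their sum. It has one role, and
    its width is at most $|M|\le w$ because moves with equal sums are
    equivalent. Apply Proposition~\ref{prop:roles} to it on the move
    $(\varphi_i(x_i))_i$. Each of its counts becomes a count on $x$ by
    taking preimages under the $\varphi_i$.
  \end{enumerate}
  Agents not involved in a stage are given $S_i=\emptyset$. If $y$ is the
  part of $x$ outside $K\cup Z$, then $f(x)=f(u^0,z,y)$ by substitution,
  so applying $g$ to the sum gives $f(x)$. Each stage has $O(w^{10})$
  roles and so uses $O(\log^8w)$ counts.
\end{proof}

A single agent with $w$ inequivalent actions needs $\log w$ counts, since
each count then has two possible answers. The best exponent in
Theorem~\ref{thm:main} thus lies between $1$ and $8$.

Define the width and the poll length of a \acro{cgs} as the maxima over
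its states. The two inequalities give the following characterization.

\begin{corollary}
  A family of concurrent game structures, indexed by the number $n$ of
  agents, has width $2^{(\log n)^{O(1)}}$ if and only if it has poll
  length $(\log n)^{O(1)}$.
\end{corollary}

By Proposition~\ref{prop:sem}, \acro{atl} over any such family can be
interpreted with strategies that prescribe polylogarithmically many vote
totals at each state.

\begin{example}[Aggregation in sensor networks]
  Suppose that a network combines $b$-bit messages, $b\ge1$, using any
  associative and commutative operation. This is a game form with one role
  and width at most $2^b$. By Proposition~\ref{prop:roles}, a base station
  can obtain the exact result from $O(b^8)$ adaptive questions of the form
  ``how many sensors hold a message in this set?'', however many sensors
  there are.

  The same holds for any symmetric function of $n$ readings that is
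  computed exactly, on all inputs, by a deterministic one-pass algorithm
  with $b$ bits of memory. The first $j$ sensors have at most $2^b$
  classes of moves, and by symmetry so do any $j$ sensors.
\end{example}

\section{The size of models and model checking}
\label{sec:size}

In an \acro{rcgs} all votes are tallied at once. We first show that
Theorem~\ref{thm:main} cannot be put in this form, and then relate width
to the cost of model checking.

A \emph{one-shot tally} for $f$ consists of a finite commutative monoid
$(M,+)$ and maps $\varphi_i:\Sigma_i\to M$ and $g:M\to Q$ such that
$f(x)=g(\sum_{i\in N}\varphi_i(x_i))$ for all $x$. Its \emph{size} is
$|M|$. This covers vote totals by role, weighted votes, maxima and their
combinations.

\begin{theorem}
  \label{thm:oneshot}
  The game form $G_m$ of Example~\ref{ex:grid} has $n=m^2$ agents with two
  actions each and width at most $n+\sqrt n+2$. Every one-shot tally for
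  it has size at least $2^{\sqrt n/2}$.
\end{theorem}

\begin{proof}
  The width was bounded in Example~\ref{ex:grid}. Suppose that there is a
  tally with $|M|^2<2^m$. For a set $X$ of sensors and $a\in\{0,1\}$,
  write $s_a(X)=\sum_{i\in X}\varphi_i(a)$.

  There are $2^m$ unions of rows, so two different ones, $I$ and $J$,
  satisfy $s_0(I)=s_0(J)$. We may assume that some row $V$ lies in $I$ and
  not in $J$. Then
  \begin{equation}
    \label{eq:divide}
    s_0(N\setminus V)=s_0(J)+s_0(N\setminus(V\cup J))=s_0(V)+c,
  \end{equation}
  where $c=s_0(I\setminus V)+s_0(N\setminus(V\cup J))$.

  The row $V$ has $2^m>|M|^2$ subsets, so two different ones, $X$ and
  $X'$, satisfy both
  \[
    s_0(X)=s_0(X')\qquad\text{and}\qquad
    s_1(V\setminus X)=s_1(V\setminus X').
  \]
  Put $Y=X\cap X'$. By \eqref{eq:divide} we can write
  $s_0(N\setminus V)=s_0(Y)+c'$ for some $c'\in M$. Consider the $N$-move
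  whose silent sensors are exactly those outside $V$ and those in
  $X\setminus Y$. Its sum is
  \[
    s_0(N\setminus V)+s_0(X\setminus Y)+s_1(V\setminus X)+s_1(Y)
    =c'+s_0(X)+s_1(V\setminus X)+s_1(Y).
  \]
  The move defined in the same way from $X'$ has the same sum.

  However, $X\setminus Y$ and $X'\setminus Y$ are disjoint and not both
  empty. If one of them is all of $V$, the two outcomes are $0$ and $m+1$.
  Otherwise $V$ is the only row with a signal in both moves, and the
  reported positions differ. This is a contradiction.
\end{proof}

Any $t$ counts that are fixed in advance and determine $G_m$ give a
one-shot tally in $(\mathbb Z_{n+1})^t$. So $G_m$ needs at least
$\sqrt n/(2\log(n+1))$ non-adaptive counts, while $O(\log n)$ adaptive
ones suffice.

\subsection{Model checking using width}

At a state of an \acro{rcgs}, moves with the same $A$-profile are
equivalent, and there are no more $A$-profiles than complete profiles. The
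width is therefore at most the size of the model as measured in
\cite{PDKP}. Small width alone is enough for polynomial model checking. We
include the argument, which uses only standard operations on decision
diagrams \cite{Weg}.

An \emph{ordered decision diagram} for a game form is a layered
deterministic automaton that reads the actions of the agents in a fixed
order and outputs the outcome. A game form of width $w$ has one with at
most $w$ nodes per layer, whose nodes are the classes of moves of the
initial segments.

\begin{proposition}
  Let a \acro{cgs} of width $w$ be given with an ordered decision diagram
  for each state. Then \acro{atl} model checking takes time polynomial in
  $w$, the size of this representation and the length of the formula.
\end{proposition}

\begin{proof}
  To test whether $u\equiv v$, run two copies of the diagram. The
  coalition follows $u$ in one copy and $v$ in the other, and each other
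  agent takes the same action in both. The moves are inequivalent exactly
  when a pair of different outcomes is reachable.

  Representatives of the classes of $A$-moves can now be built one agent
  at a time. Extend the current representatives, of which there are at
  most $w$, by each action of the next agent, and discard equivalent
  copies. By substitution no class is missed. The successor states allowed
  by a representative are found by reachability in the diagram. This
  decides whether $A$ can enforce a given set of states in one step, which
  is all that the fixed point algorithm of \cite{AHK} needs.
\end{proof}

\section{Conclusions, related and future work}
\label{sec:concl}

Whenever all coalitions have few inequivalent moves, a short adaptive
sequence of vote counts describes those moves. In this sense the counting
semantics of \cite{PDKP}, extended so that agents can be regrouped between
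counts, applies to every structure of small width. The result concerns the
existence and length of polls. We make no claim about the time needed to
construct them, or about methods of reducing models other than identifying
equivalent moves.

Later work on roles, including norms for anonymous structures \cite{PDK}
and homogeneous systems with a varying number of agents \cite{DG}, takes
homogeneity as an assumption. In social choice, the logarithm of the
number of classes of a subelectorate is known as compilation complexity,
and it has been studied for many particular voting rules \cite{CLMR,XC}.

In complexity theory, the logarithm of the width is the one-way
communication complexity under the worst partition of the input. Szegedy
\cite{Sze} showed that the languages for which worst-partition
communication is bounded are those recognized by programs over finite
commutative monoids; see also \cite{CKKSTT}. Lemma~\ref{lem:monoid} is in
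the spirit of that theorem. Theorem~\ref{thm:oneshot} shows that its
polynomial analogue is false, and Theorem~\ref{thm:main} gives a
characterization for polylogarithmic one-way communication.

Other simulation results either allow an arbitrary merging operation or
start from a given algebraic structure. Feldman et al.\ \cite{FMSSS} turn
streaming algorithms for symmetric functions into distributed ones with
unrestricted merging. Li, Nguyen and Woodruff \cite{LNW} obtain linear
sketches from streaming algorithms that also handle deletions. Hatami,
Hosseini and Lovett \cite{HHL} and Knop et al.\ \cite{KLMY} turn two-way
protocols for \acro{xor}-functions and \acro{and}-functions into decision
trees with parity and conjunction queries respectively. To our knowledge,
a polylogarithmic bound on the number of counts was not previously known
even for sums in an arbitrary finite commutative monoid.

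Three of our tools come from elsewhere. The potential in
Lemma~\ref{lem:search} counts shattered sets, as in the disambiguation
argument of Alon, Hanneke, Holzman and Moran \cite{AHHM}. The sampling
steps in Lemmas~\ref{lem:buffer}, \ref{lem:phase} and~\ref{lem:logcore}
are leave-one-out arguments of the kind formulated by G\"artner and Welzl
\cite{GW}. Keeping partial sums in a box by the Steinitz lemma is familiar
from integer programming \cite{EW}.

Two questions remain for future work. One is the correct exponent in
Theorem~\ref{thm:main}. The other is whether polylogarithmically many
counts still determine the outcome if we assume only that each coalition
and its complement can compute it by a two-way protocol of polylogarithmic
length.

\end{document}
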